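\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lowerthm}{Theorem~\ref{thm:lower}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}

\newcommand{\bit}{\{0,1\}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Characterization of\\
Constant-Sample Testable Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais and Yoshida proved that a property of Boolean functions on a finite
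domain can be tested from a constant number of uniform samples exactly when,
up to an arbitrarily small distance, it depends only on the densities of the
function on a constant number of parts of the domain. We give a short proof of
this theorem that uses no regularity lemma. The hard direction consists of a
greedy choice of counterexamples, which yields pairwise orthogonal vectors, and
one application of the Cauchy--Schwarz inequality.

The proof turns a tester with $s$ samples into a partition with $2^{O(2^s)}$
parts. We also show that for each fixed distance parameter $0<\epsilon<1/4$,
this bound is optimal up to the constant hidden in the $O(\cdot)$.
\end{abstract}

\section{Introduction}

What can be decided about a function after seeing its values at only a few
random points? Blais and Yoshida~\cite{BY19} answered this question for
property testing: in essence, a tester can do no more than estimate how often
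the function equals $1$ on each of a few fixed sets. Their proof and the later
one of Dwork and Tankala~\cite{DT25} both go through regularity lemmas. The
purpose of this paper is to derive the theorem directly from elementary
Euclidean geometry.

We work in the sample-based model of Goldreich, Goldwasser, and
Ron~\cite{GGR98}. Let $\calX$ be a nonempty finite set. The distance between
$f,g:\calX\to\bit$ is $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$, where $x$ is uniform in
$\calX$. A \emph{property} is a set $\calP\subseteq\bit^\calX$, and
$\calP_\epsilon$ denotes the set of functions at distance at most $\epsilon$
from some member of $\calP$. An \emph{$s$-sample $\epsilon$-tester} for $\calP$
is a randomized algorithm that receives $s$ independent uniform points of
$\calX$, labelled by an unknown function $f$. Its acceptance probability must
be at least $2/3$ if $f\in\calP$ and at most $1/3$ if $f\notin\calP_\epsilon$.

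As usual, a property is understood to be given on each domain in some family,
and a \emph{constant} is a quantity that does not depend on the domain. Thus
$\calP$ is \emph{constant-sample testable} if, for each $\epsilon>0$, a single
number $s$ of samples suffices to $\epsilon$-test it on all of these domains.

\subsection{Main result}

The characterization is phrased in terms of the following kind of symmetry.

\begin{definition}[\cite{BY19}]
A property $\calP\subseteq\bit^\calX$ is \emph{$k$-part symmetric} if $\calX$
has a partition $X_1,\ldots,X_k$ such that $f\circ\pi\in\calP$ whenever
$f\in\calP$ and $\pi$ is a permutation of $\calX$ that maps each part onto
itself. We allow empty parts.
\end{definition}

Two functions differ by such a permutation exactly when they have the same
number of ones in every part. So the definition says that these $k$ counts
decide membership in $\calP$. Our main contribution is a new proof of the
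following theorem.

\begin{theorem}[Blais--Yoshida~\cite{BY19}]\label{thm:main}
A property $\calP\subseteq\bit^\calX$ is constant-sample testable if and only
if, for each $\epsilon>0$, there are a constant $k=k_\calP(\epsilon)$ and a
$k$-part symmetric property $\calP'$ with
$\calP\subseteq\calP'\subseteq\calP_\epsilon$.
\end{theorem}

The proof also describes $\calP'$ concretely. If $\calP$ has an $s$-sample
$\epsilon$-tester, then membership in the property $\calP'$ that we construct
depends only on the distances to at most $36\cdot2^s$ fixed Boolean functions.
These functions cut the domain into $k\le 2^{36\cdot 2^s}$ parts.

\subsection{The number of parts}

The bound on $k$ stated in earlier work is $2^{2^{O(s)}}$ (see
\cite[Theorems 1.1 and 1.2]{DT25}), so nothing is lost by shortening the proof.
In fact, our bound on $\log k$ has the right order of magnitude.

\begin{theorem}\label{thm:lower}
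Fix $0<\epsilon<1/4$. For every sufficiently large $s$, there are a domain
$\calX$ and a property $\calP\subseteq\bit^\calX$ with an $s$-sample
$\epsilon$-tester such that every $k$-part symmetric $\calP'$ with
$\calP\subseteq\calP'\subseteq\calP_\epsilon$ has
$k\ge\frac12\exp(2^s/128)$.
\end{theorem}

This result is not needed for the proof of Theorem~\ref{thm:main}.

\subsection{Related work}

\paragraph{Earlier proofs.}
We know of two earlier proofs that testability implies symmetry. Blais and
Yoshida~\cite{BY19} encode the tester as a weighted $s$-uniform hypergraph on
$\calX\times\bit$. They prove a hypergraph variant of the weak regularity lemma
of Frieze and Kannan~\cite{FK99}, following the information-theoretic method of
Tao~\cite{Tao06}. They then approximate the acceptance probability in terms of
a regular partition and transfer that partition to $\calX$.

Dwork and Tankala~\cite{DT25} prove a computational refinement, in which the
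partition is computed by a small circuit whenever the tester is. Their argument
has one step that simulates the tested function and another that simulates the
tester, and it uses a strengthening of the regularity lemma of Trevisan,
Tulsiani, and Vadhan~\cite{TTV09}. They also show that a tester can be replaced
by one that counts which of $2^{O(s)}$ fixed functions are consistent with
$O(s)$ samples~\cite[Theorem 1.5]{DT25}. This is the closest precedent we know
for our use of fixed reference functions, and our vectors $u_f$ below are the
indicators of consistency in their sense. Our proof gives no bound on circuit
size.

\paragraph{Orthogonality arguments.}
The tools that we use are classical. The fact that a vector of bounded norm
correlates with few members of an orthonormal family is Bessel's inequality. It
is used in a similar spirit in lower bounds for statistical query
learning~\cite{BFJKMR94}. The factorization of inner products over independent
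samples is the basis of second-moment lower bounds in statistics~\cite{IS03}.
Bounding the length of a greedy process by a squared norm is also the principle
behind weak regularity, most visibly in the Hilbert space formulation of
Lov\'asz and Szegedy~\cite{LS07}. There, the process builds an approximation to
a given vector and controls the residual. Our observation is that successive
counterexamples to Theorem~\ref{thm:main} are already exactly orthogonal, so no
approximation has to be built.

\subsection{Organization}

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

After a brief overview in Section~\ref{sec:overview}, we prove the two
directions of the theorem in Sections~\ref{sec:easy} and~\ref{sec:hard}.

\subsection{Overview of the proof}\label{sec:overview}

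\paragraph{Symmetry implies testability.}
The tester estimates the number of ones in each part and checks whether some
member of $\calP$ has nearly the same counts. This is essentially the tester
of~\cite{BY19}. We analyze it with a variance bound.

\paragraph{Testability implies symmetry.}
We keep a list of functions, initially empty, and try to tell members of
$\calP$ from functions far from $\calP$ using only their distances to the
functions on the list. If this fails, then some $f\in\calP$ and some
$g\notin\calP_\epsilon$ have the same distances. We add both to the list and
try again.

To see why this stops, view the distribution of the labelled sample from a
function as a vector. The inner product of two such vectors depends only on the
distance between the two functions. Hence the difference between the vectors of
a new pair $f,g$ is orthogonal to the vectors of all earlier functions. The
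tester is itself a vector of bounded norm, and it correlates with each of these
orthogonal differences. So there can be only boundedly many of them.

\subsection{Symmetry implies testability}\label{sec:easy}

\begin{lemma}\label{lem:easy}
Let $\epsilon>0$. If $\calP\subseteq\calP'\subseteq\calP_{\epsilon/2}$ and
$\calP'$ is $k$-part symmetric, then $\calP$ has an $\epsilon$-tester with
$q=\lceil144k/\epsilon^2\rceil$ samples.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_k$ be the partition for $\calP'$, and define
$a(f)\in[0,1]^k$ by $a_i(f)=\Pr_x[x\in X_i\text{ and }f(x)=1]$. Let $\hat a_i$
be the fraction of the $q$ samples that lie in $X_i$ and have label $1$. The
tester accepts if and only if $\|\hat a-a(g)\|_1\le\epsilon/4$ for some
$g\in\calP$.

The estimate $\hat a_i$ has mean $a_i(f)$ and variance at most $a_i(f)/q$.
Since $\sum_i a_i(f)\le1$,
\[
  \E\|\hat a-a(f)\|_1\le\sum_{i=1}^k\sqrt{a_i(f)/q}
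  \le\sqrt{k/q}\le\epsilon/12 .
\]
By Markov's inequality, $\|\hat a-a(f)\|_1\le\epsilon/4$ with probability at
least $2/3$. We check that the tester is correct on this event.

If $f\in\calP$, the tester accepts, as witnessed by $g=f$. Conversely, if it
accepts with witness $g$, then $\|a(f)-a(g)\|_1\le\epsilon/2$. By flipping
$|a_i(f)-a_i(g)|\cdot|\calX|$ suitable values of $f$ in each part $X_i$, we
obtain $f'$ with $a(f')=a(g)$ and $\dist(f,f')\le\epsilon/2$. As $g\in\calP'$,
symmetry gives $f'\in\calP'\subseteq\calP_{\epsilon/2}$, and so
$f\in\calP_\epsilon$.
\end{proof}

\subsection{Testability implies symmetry}\label{sec:hard}

\begin{lemma}\label{lem:hard}
If $\calP$ has an $s$-sample $\epsilon$-tester, then there is a $k$-part
symmetric property $\calP'$ with $k\le2^{36\cdot2^s}$ and
$\calP\subseteq\calP'\subseteq\calP_\epsilon$.
\end{lemma}

\begin{proof}
Say that $f$ and $g$ \emph{match} on a set $\calH\subseteq\bit^\calX$ if
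$\dist(f,h)=\dist(g,h)$ for all $h\in\calH$. Consider any sequence of pairs
$(f_1,g_1),\ldots,(f_m,g_m)$, possibly empty, such that for every $j$,
\begin{equation}\label{eq:sequence}
  f_j\in\calP,\qquad g_j\notin\calP_\epsilon,\qquad
  f_j\text{ and }g_j\text{ match on }\{f_1,g_1,\ldots,f_{j-1},g_{j-1}\}.
\end{equation}
We first show that $m\le18\cdot2^s$.

Give the real-valued functions on $\calX^s\times\bit^s$ the inner product
\[
  \ip{A}{B}=\E_{\bx\in\calX^s}\sum_{\by\in\bit^s}A(\bx,\by)B(\bx,\by).
\]
Let $T(\bx,\by)\in[0,1]$ be the probability that the tester accepts on seeing
the points $\bx$ with labels $\by$. Then $\|T\|^2\le2^s$. For
$f:\calX\to\bit$, let $u_f(\bx,\by)$ be $1$ if $\by=(f(x_1),\ldots,f(x_s))$ and
$0$ otherwise. Then
\begin{equation}\label{eq:products}
  \ip{T}{u_f}=\Pr[\text{the tester accepts }f],
  \qquad
  \ip{u_f}{u_h}=\bigl(1-\dist(f,h)\bigr)^s,
\end{equation}
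where the second quantity is the probability that $f$ and $h$ agree on $s$
independent uniform points.

Put $w_j=u_{f_j}-u_{g_j}$. By~\eqref{eq:sequence} and~\eqref{eq:products}, we
have $\ip{T}{w_j}\ge1/3$ and $\|w_j\|^2\le2$, and $w_j$ is orthogonal to both
$u_{f_i}$ and $u_{g_i}$ for all $i<j$. Hence $w_1,\ldots,w_m$ are pairwise
orthogonal, and the Cauchy--Schwarz inequality gives
\[
  \frac m3\le\ip{T}{w_1+\cdots+w_m}
  \le\|T\|\cdot\|w_1+\cdots+w_m\|\le\sqrt{2^s\cdot2m}.
\]
So $m\le18\cdot2^s$, as claimed.

Now take a longest sequence satisfying~\eqref{eq:sequence}, let
$\calH=\{f_1,g_1,\ldots,f_m,g_m\}$, and define
\[
  \calP'=\{g\in\bit^\calX : g\text{ matches some }f\in\calP\text{ on }\calH\}.
\]
Every function matches itself, so $\calP\subseteq\calP'$. Also
$\calP'\subseteq\calP_\epsilon$, since a function
$g\in\calP'\setminus\calP_\epsilon$ and its match $f\in\calP$ would extend the
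sequence.

Finally, partition $\calX$ according to the value of $(h(x))_{h\in\calH}$.
There are at most $2^{2m}\le2^{36\cdot2^s}$ parts. If a permutation $\pi$ maps
each part onto itself, then every $h\in\calH$ satisfies $h\circ\pi=h$, and so
$\dist(g\circ\pi,h)=\dist(g\circ\pi,h\circ\pi)=\dist(g,h)$ for all $g$.
Therefore $g\in\calP'$ implies $g\circ\pi\in\calP'$.
\end{proof}

The bounds in Lemmas~\ref{lem:easy} and~\ref{lem:hard} do not depend on
$\calX$, so the two lemmas together prove Theorem~\ref{thm:main}.

\begin{remark}
The thresholds $2/3$ and $1/3$ play no special role. Take any $s$-sample
algorithm and any $\gamma>0$. In~\eqref{eq:sequence}, replace the first two
conditions by the requirement that the acceptance probability of $f_j$ exceed
that of $g_j$ by more than $\gamma$. The same calculation gives
$m\le2^{s+1}/\gamma^2$. Hence there is a set $\calH$ of at most
$2^{s+2}/\gamma^2$ functions such that any two functions that match on $\calH$
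have acceptance probabilities within $\gamma$ of each other. In particular, the
densities on boundedly many parts determine the acceptance probability up to
$\gamma$. This is the statement for which regularity is used in~\cite{BY19}.
\end{remark}

\section{Proof of the lower bound}\label{sec:lower}

We use the \emph{dictator} functions $\chi_i(x)=x_i$ on $\calX=\bit^n$.
Throughout this section, $\calP=\{\chi_1,\ldots,\chi_n\}$. It is folklore that
$O(\log n)$ samples suffice to test this property for fixed $\epsilon$. We need
the more precise bound $\log_2n+O(1)$.

\begin{lemma}\label{lem:dictator-test}
Fix $0<\epsilon<1$. If $s$ is sufficiently large and $n=2^{s-4}$, then $\calP$
has an $s$-sample $\epsilon$-tester.
\end{lemma}

\begin{proof}
Accept if and only if some dictator agrees with all the samples. Members of
$\calP$ are always accepted. Let $f\notin\calP_\epsilon$ and put
$c_i=1-2\dist(f,\chi_i)=\E_x[(-1)^{f(x)}(-1)^{x_i}]$. The functions
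$(-1)^{x_i}$ are orthonormal, so $\sum_ic_i^2\le1$. Thus at most $s^2$ indices
have $c_i>1/s$.

The dictator $\chi_i$ agrees with all the samples with probability
$(1-\dist(f,\chi_i))^s=2^{-s}(1+c_i)^s$. This is always at most
$(1-\epsilon)^s$, and it is at most $e\cdot2^{-s}$ when $c_i\le1/s$. By the
union bound, $f$ is accepted with probability at most
$s^2(1-\epsilon)^s+e/16$, which is less than $1/3$ for large $s$.
\end{proof}

\begin{lemma}\label{lem:dictator-parts}
Let $0<\epsilon<1/4-2^{-n}$. If $\calP'$ is $k$-part symmetric and
$\calP\subseteq\calP'\subseteq\calP_\epsilon$, then $k\ge\frac12e^{n/8}$.
\end{lemma}

\begin{proof}
Fix the partition for $\calP'$. We claim that every function obtained from
$\chi_i$ by permuting points within parts is at distance at most $\epsilon$
from $\chi_i$. Such a permutation is a product of transpositions within parts,
and we use induction on their number. Suppose that $\dist(g,\chi_i)\le\epsilon$
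and that one more transposition turns $g$ into $g'$. For $j\ne i$ we have
$\dist(\chi_i,\chi_j)=1/2$, and so
\[
  \dist(g',\chi_j)\ge\tfrac12-\epsilon-2\cdot2^{-n}>\epsilon .
\]
But $g'\in\calP'\subseteq\calP_\epsilon$ by symmetry. Hence
$\dist(g',\chi_i)\le\epsilon$, which proves the claim.

Let $z(x)\in\bit^n$ be the coordinatewise majority of the points in the part
containing $x$, with ties broken in favor of $0$. Fix $i$. In each part, the
points with $x_i\ne z(x)_i$ make up at most half of the part, so we can swap
them with distinct points of the same part that have $x_i=z(x)_i$. These swaps
move $\chi_i$ by distance exactly $2\Pr_x[x_i\ne z(x)_i]$. The claim therefore
gives $\Pr_x[x_i\ne z(x)_i]\le\epsilon/2<1/8$.

Summing over $i$, we see that $x$ and $z(x)$ differ in fewer than $n/8$
coordinates on average. By Markov's inequality, at least half of the cube lies
within Hamming distance $n/4$ of one of the at most $k$ values of $z$.
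Hoeffding's inequality~\cite{Hoe63} states that a sum of $n$ independent
uniform bits is at most $n/2-t$ with probability at most $e^{-2t^2/n}$, for any
$t>0$. So a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$
fraction of the cube, and $ke^{-n/8}\ge1/2$.
\end{proof}

\begin{lowerthm}[Restated]
Fix $0<\epsilon<1/4$. For every sufficiently large $s$, there are a domain
$\calX$ and a property $\calP\subseteq\bit^\calX$ with an $s$-sample
$\epsilon$-tester such that every $k$-part symmetric $\calP'$ with
$\calP\subseteq\calP'\subseteq\calP_\epsilon$ has
$k\ge\frac12\exp(2^s/128)$.
\end{lowerthm}

\begin{proof}
Take the dictators on $\bit^n$ with $n=2^{s-4}$. For large $s$, both
Lemma~\ref{lem:dictator-test} and Lemma~\ref{lem:dictator-parts} apply, and
$n/8=2^s/128$.
\end{proof}

\end{document}
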